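# Smoothness of the unidentified distribution in conditional linear programs: identification and margin-free inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariate-assisted bounds are often averages of linear programs, one for each covariate value. Estimating them relies on the observable inputs being smooth in the covariates, yet the unidentified distribution behind those inputs is left arbitrary. This paper asks what changes if that distribution is smooth too. For identification, little changes. Membership in a Hölder space never narrows the bounds. Equally smooth observables can contradict it exactly when its order exceeds two and the model's polytope is not simple, as happens with instrumental variables. For inference, much changes. We correct the de-biased Wald bound using estimated reduced costs and obtain uniform coverage with no margin or uniqueness condition, even when both the objective and the constraints are estimated. The correction is asymptotically negligible in regular problems. With $d$ covariates, $\beta$-smooth observables and an $s$-smooth unidentified distribution, $s\le\beta$, the optimal rate is $n^{-1/2}+n^{-(\beta+s)/(2\beta+d)}$ up to logarithms, given a margin on the constraints alone. Root-$n$ inference is therefore possible if $s>d/2$ and impossible if $s<d/2$, however smooth the observables are.

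## 1 Introduction

Many partially identified parameters have the form $\theta=\mathbb E\langle c(X),p(X)\rangle$. Here $p(x)$ is an unobserved conditional distribution, such as the joint law of several potential outcomes, and the data identify only $c(x)$ and a linear image $b(x)=Ap(x)$. Ben-Michael (2025) bounds $\theta$ by solving a linear program at each $x$ and averaging, and develops de-biased estimators of this bound. When $c$ must be estimated, the validity of the resulting confidence bounds rests on margin conditions, which limit how often the programs are nearly tied.

These methods treat $b$ and $p$ differently. The function $b$ must be regular enough to be learned, while $p$ may be any measurable function. But the usual reason to believe that the marginals of a distribution vary smoothly with age or income is that the distribution itself does. This paper works out the consequences of that belief.

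We first consider identification (Section 3). Smoothness of $p$ either contradicts the observed distribution or leaves the bounds unchanged. We determine, for every matrix $A$ and every order of smoothness, whether a contradiction can occur when $b$ is equally smooth.

We then turn to inference (Section 4). Near a tie, the extremal distribution follows the sign of fluctuations in $c$ that are too fine to estimate. A smooth distribution cannot follow them. We use this to construct a confidence bound for $\theta$ that is valid without any margin condition and agrees to first order with the Wald bound in regular problems. A lower bound matching up to logarithms shows that the root-$n$ threshold is set by the smoothness of the unidentified part of the model.

**Related literature.** With a known objective, weak duality gives valid bounds without a margin (Ji, Lei and Spector, 2024), and a margin gives sharpness (Levis et al., 2023; Khandamiryan and Semenova, 2026). With an estimated objective, dual feasibility is no longer guaranteed. Ben-Michael (2025) then needs a margin for validity. So do the methods for optimal values of Luedtke and van der Laan (2016) and Whitehouse et al. (2026), which allow exact ties but restrict near ties. We are not aware of an earlier root-$n$ bound for general conditional programs with estimated objectives that avoids this. Like Imbens and Manski (2004), we cover the parameter rather than the identified set. Profiling a test over smooth unidentified functions is familiar from Santos (2012) and Chernozhukov, Newey and Santos (2023). Here the solver's basis reduces that test to a single moment.

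Our lower bound uses moment-matching priors, following Lepski, Nemirovski and Spokoiny (1999) and, in the one-sided form, Juditsky and Nemirovski (2002). Its case $s=0$ is a version of their results. The same exponent appears in the estimation of integral probability metrics (Liang, 2019).

The existence of a smooth $p$ is a selection problem. Nagel and Rudin (1974) study Riesz decompositions of smooth functions, which is this problem for the cone over a square. Our Lemma A.1 uses the classical quotient from which they start. Krylov (2008) writes twice differentiable maps into a polytope using weights with Lipschitz square roots. Rational and polynomial weights are studied by Warren (1996) and Winter and Baumbach (2026), and the case of simple polytopes is classical. Our contribution on this problem is the classification over all polytopes and Hölder orders, with the sharp rate of failure. The negative part draws on a theorem of Aubrun et al. (2021).

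## 2 Conditional linear programs with smooth latent laws

### 2.1 Setup

Let $A\in\mathbb R^{J\times K}$ be a known matrix of full row rank, one of whose rows consists of ones. Let $\Delta\subset\mathbb R^K$ be the probability simplex and $\mathcal Q=A\Delta$. Given $b:\mathcal X\to\mathcal Q$, a *latent law* for $b$ is a measurable map $q:\mathcal X\to\Delta$ with $Aq=b$. The true latent law is $p$. For a bounded measurable objective $c$, define
$$
\theta=\mathbb E\langle c(X),p(X)\rangle,\qquad \theta_L(x)=\min_{q\in\Delta:\,Aq=b(x)}\langle c(x),q\rangle,\qquad \theta_L=\mathbb E\,\theta_L(X).
$$
Results for upper bounds follow by changing the sign of $c$.

The polytope $\mathcal Q$ is *simple* if the edges at each vertex are linearly independent. For potential outcomes under ignorable treatment, $b(x)$ lists the marginal distributions. Then $\mathcal Q$ is a product of simplices, which is simple.

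To avoid boundary conventions we take $\mathcal X=\mathbb R^d/\mathbb Z^d$. The distribution of $X$ is arbitrary unless stated otherwise. For $s>0$, the space $\mathcal H^s$ consists of functions whose derivatives of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$. Thus $\mathcal H^2$ requires a Lipschitz gradient. We write $[f]_s$ for this Hölder constant. The norm $\|f\|_{\mathcal H^s}$ adds to it the largest supremum norm of a derivative of order $0,\dots,\lceil s\rceil-1$.

The Euclidean norm is $|\cdot|$ and the sample mean is $\mathbb P_n$. Constants $C$, including those hidden in $\lesssim$, may depend on $A$, $d$, the smoothness orders and the stated fixed bounds.

### 2.2 A running example

Consider the share of individuals who do not receive their best treatment, $\theta=P(Y\neq\max\{Y(0),Y(1)\})$. This is a leading estimand of Ben-Michael (2025), and its objective depends on the propensity score.

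**Example 1.** Let $X$ be uniform. Given $X=x$, let $Y(0)$ be uniform on $\{0,2\}$ and $Y(1)$ uniform on $\{1,3\}$. Their joint law is an affine function of
$$w(x)=P(Y(1)=Y(0)+1\mid X=x)\in[0,1].$$
Treatment $D$ is independent of the potential outcomes given $X$, with unknown propensity $1/2+t(x)$. Since $P(Y(0)>Y(1)\mid X=x)=(1-w(x))/2$, we have
$$
\theta=\tfrac12-\mathbb E[t(X)w(X)],\qquad \theta_L=\tfrac12-\mathbb E\max\{t(X),0\}.
$$
The observed distribution depends on $t$ but not on $w$.

## 3 Identification

We begin by assuming only that $p\in\mathcal H^s$, with no bound on its norm.

**Theorem 1.** If $b$ has a latent law in $\mathcal H^s$, then the infimum of $\mathbb E\langle c(X),q(X)\rangle$ over its latent laws $q\in\mathcal H^s$ equals $\theta_L$.

Smoothness can therefore affect the bounds only by being incompatible with $b$. It clearly requires $b\in\mathcal H^s$. The next result says when it requires more.

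**Theorem 2.**

(a) If $s\le2$ or $\mathcal Q$ is simple, every $b:\mathcal X\to\mathcal Q$ with $\|b\|_{\mathcal H^s}\le M$ has a latent law of $\mathcal H^s$ norm at most $C(A,d,s,M)$.

(b) If $\mathcal Q$ is not simple, there is an infinitely differentiable $b:\mathcal X\to\mathcal Q$, depending on one covariate, that has no latent law in $\mathcal H^s$ for any $s>2$.

(c) Let $s>2$ and $\|b\|_{\mathcal H^s}\le M$. If every program has a feasible point with all entries at least $\delta>0$, then $b$ has a latent law of $\mathcal H^s$ norm at most $C\delta^{-(s-2)/2}$. If $\mathcal Q$ is not simple, this order is attained as $\delta\to0$ by a family of maps $b$ that is bounded in $\mathcal H^s$.

Under ignorable treatment, smoothness of the joint law thus has no observable content beyond smoothness of the marginals. Instrumental variable models behave differently, even with binary variables.

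**Example 2.** Let the instrument $Z$, treatment $D$ and outcome $Y$ be binary, and let $d=2$. Put $u_i=\frac14\sin(2\pi x_i)$ and $\phi=u_2^2-u_1^2+2u_1u_2$. Suppose that treated units always have $Y=1$ and that
$$
\begin{aligned}
P(D=1\mid Z=0,x)&=2u_1^2,& P(D=0,Y=1\mid Z=0,x)&=\tfrac12+\phi,\\
P(D=1\mid Z=1,x)&=2u_2^2,& P(D=0,Y=1\mid Z=1,x)&=\tfrac12 .
\end{aligned}
$$
Let $f$ and $g$ be the conditional shares of compliers with $Y(0)=1$ and of defiers with $Y(0)=1$. Every latent law satisfies
$$f-g=\phi,\qquad 0\le f\le2u_2^2,\qquad 0\le g\le2u_1^2.$$

The model holds at every $x$. Indeed, $2u_2^2-\phi=(u_1-u_2)^2$ and $2u_1^2+\phi=(u_1+u_2)^2$. We can therefore take compliers of mass $2u_2^2$, defiers of mass $2u_1^2$ and no always-takers, with $f$ and $g$ the positive and negative parts of $\phi$.

However, no latent law is twice continuously differentiable. The non-negative function $f$ vanishes on the line $x_2=0$, so $\partial_2f$ vanishes there and $\partial_1\partial_2f(0)=0$. Likewise $\partial_1\partial_2g(0)=0$, whereas $\partial_1\partial_2\phi(0)\ne0$.

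## 4 Inference

We observe $n$ independent copies of $O$, which includes $X$. The distribution may change with $n$ unless stated otherwise, so the results hold uniformly over classes on which the assumptions hold uniformly.

As in Ben-Michael (2025), an independent training sample supplies estimates $\hat b:\mathcal X\to\mathcal Q$ and $\hat c$. It also supplies de-biasing functions $\hat\varphi^{(b)}(O)$ and $\hat\varphi^{(c)}(O)$, such as inverse propensity weighted residuals. Expectations involving these quantities condition on the training sample. The remaining conditional bias is
$$
\rho(X)=\big|\mathbb E[\hat b+\hat\varphi^{(b)}\mid X]-b(X)\big|+\big|\mathbb E[\hat c+\hat\varphi^{(c)}\mid X]-c(X)\big|.
$$

**Assumption 1.** The functions $c,\hat c,\hat\varphi^{(b)},\hat\varphi^{(c)}$ are bounded by a fixed constant. For known sequences $\epsilon_b,\epsilon_c,r_n$, with probability tending to one,
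$$\|\hat b-b\|_\infty\le\epsilon_b,\qquad \mathbb E|\hat c-c|\le\epsilon_c,\qquad \mathbb E\rho(X)\le r_n.$$

### 4.1 A correction from reduced costs

**The Wald bound.** At each $x$ the solver returns a basis $\hat B(x)$ that is primal and dual feasible for $(\hat b(x),\hat c(x))$. Let $W(x)$ be the inverse of the basis matrix, padded with zero rows to size $K\times J$. Put $N=I-A'W'$.

The primal solution is $W\hat b$, the dual solution is $W'\hat c$, and the reduced costs are $N\hat c\ge0$. The rows of $N$ indexed by $\hat B$ are zero. The primal-dual estimator of Ben-Michael (2025) is
$$
\hat\theta_L=\mathbb P_nG,\qquad G=\langle\hat c+\hat\varphi^{(c)},W\hat b\rangle+\langle W'\hat c,\hat\varphi^{(b)}\rangle .
$$
Its Wald bound is $\hat L^{\rm W}=\hat\theta_L-z\hat\sigma/\sqrt n$. Here $\hat\sigma^2=\mathbb P_n(G-\hat\theta_L)^2$, and $z$ is the $1-\gamma$ standard normal quantile for a fixed $\gamma<1/2$.

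Margin conditions are stated in terms of violations. The primal violation of a basis at $x$ is the largest negative part of its basic solution under $b(x)$. Its dual violation is the largest negative part of its reduced costs under $c(x)$. We use three gaps, with empty minima equal to infinity:

- $\mathcal E_\lambda(x)$ is the smallest positive dual violation of any basis.
- $\mathcal E_b(x)$ is the smallest positive primal violation of any basis. It depends only on the constraints.
- $\mathcal E_p(x)$ is the smallest primal violation among dual feasible bases with value below $\theta_L(x)$.

A gap has *margin exponent* $\alpha>0$ if $P(\mathcal E(X)\le u)\lesssim u^\alpha$ for all $u>0$. Ben-Michael (2025) uses a margin for $\mathcal E_\lambda$ to obtain validity and one for $\mathcal E_p$ to obtain sharpness.

Smoothness of $p$ does not by itself rescue that paper's estimators.

**Proposition 1.** In Example 1, let $t\equiv n^{-2/5}$ and $w\equiv1$. Let $b$ be known and $\hat t(x)=n^{-2/5}\sin(2\pi x_1)$. The coverage of $\theta$ by $\hat L^{\rm W}$ tends to zero. The same holds for the Wald bound of the de-biased entropic estimator, for every sequence of regularization levels.

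**The corrected bound.** For any vector $q$ we have $\langle c,q\rangle=\langle c,WAq\rangle+\langle Nc,q\rangle$. Hence
$$
\theta=\mathbb E\langle c,Wb\rangle+\mathbb E\langle Nc,p\rangle. \tag{1}
$$
The estimator $\hat\theta_L$ targets the first term. Dropping the second is safe when $\hat B$ is dual feasible for the true objective, which is the role of the margin. We instead bound the second term over smooth candidates for $p$.

Choose $s>0$, a radius $R\ge1$ and a resolution $m\in\{0,1,\dots,\infty\}$. The last two may depend on $n$. Divide $[0,1)^d$ into cubes of side $2^{-m}$. On each cube, let $T_mq$ be the Taylor polynomial of $q$ of degree $\lceil s\rceil-1$ at the center, and let $T_\infty q=q$. With the de-biased reduced costs $S=N(\hat c+\hat\varphi^{(c)})$, define
$$
\begin{aligned}
\mathcal F&=\{q:\mathcal X\to\Delta\ :\ \|q\|_{\mathcal H^s}\le R,\ \|Aq-\hat b\|_\infty\le\epsilon_b\},\\
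\Gamma(q)&=\mathbb P_n\big[\langle N\hat c,q\rangle+\langle N\hat\varphi^{(c)},T_mq\rangle\big]-\frac z{\sqrt n}\Big(\mathbb P_n\sum_kS_k^2q_k\Big)^{1/2}.
\end{aligned}
$$
Our confidence bound is
$$
\hat L=\hat L^{\rm W}+\min\Big\{0,\ \inf_{q\in\mathcal F}\Gamma(q)\Big\}-a_n. \tag{2}
$$
The expression under the square root is linear in $q$, so the minimization is convex. The deterministic term $a_n>0$ absorbs second-order bias.

**Assumption 2.** With $\tau=R2^{-ms}$, we have $\tau\le1$ and
$$\bar a_n:=n^{-1}+r_n+\epsilon_b\epsilon_c+\tau(\epsilon_c+n^{-1/2})=o(a_n).$$

When $s>d/2$ we can take $m=\infty$. Then $a_n=o(n^{-1/2})$ is allowed under the usual product condition $r_n+\epsilon_b\epsilon_c=o(n^{-1/2})$.

**Coverage and convergence rate.** We measure conservativeness by the *shortfall* $(\theta_L-\hat L)_+$ below the sharp bound.

**Theorem 3.** Let Assumptions 1 and 2 hold.

(a) If $\|p\|_{\mathcal H^s}\le R$, then $\liminf_nP(\hat L\le\theta)\ge1-\gamma$.

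(b) Let $\pi_n=P(W(X)b(X)\not\ge0)$. Whether or not $p$ is smooth,
$$
(\theta_L-\hat L)_+=O_p\Big(a_n+\epsilon_b\pi_n+\frac R{\sqrt n}\sum_{j=0}^m2^{j(d/2-s)}\Big).
$$
If $\mathcal E_b$ has margin exponent $\alpha$, then $\pi_n\lesssim\epsilon_b^\alpha$.

Coverage requires no margin, uniqueness, non-degeneracy or strict feasibility. Near ties in the objective do not appear in the shortfall either. The term $\epsilon_b\pi_n$ is the kind of conservativeness that arises even with a known objective. Taking $R=\log n$ gives coverage uniformly over every fixed Hölder ball, so the norm of $p$ need not be known.

Since $\hat L\le\hat L^{\rm W}$, the corrected bound is also valid whenever the Wald bound is, even if $p$ is not smooth. In regular problems this protection costs nothing to first order.

**Theorem 4.** Fix a distribution under which almost every program has a unique, non-degenerate solution, and $\mathcal E_\lambda$ and $\mathcal E_p$ have margin exponent $\alpha$. Suppose that
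$$\|\hat b-b\|_\infty+\|\hat c-c\|_\infty=o_p(n^{-1/(2+2\alpha)}).$$
Let Assumptions 1 and 2 hold with $s>d/2$, $m=\infty$, $R=n^{o(1)}$ and $a_n=o(n^{-1/2})$. Then $\hat L=\hat L^{\rm W}+o_p(n^{-1/2})$.

The margin, uniqueness and rate conditions here are those of Corollary 1 in Ben-Michael (2025) when both $b$ and $c$ are unknown.

### 4.2 Optimal rates

Suppose now that the observable regression functions lie in $\mathcal H^\beta$, and put
$$\epsilon=n^{-\beta/(2\beta+d)}\log n,\qquad v_n=n^{-(\beta+s)/(2\beta+d)}.$$
Under overlap and a covariate density bounded above and below, standard regression estimators have uniform error at most $\epsilon$ with probability tending to one (Stone, 1982). The usual doubly robust residuals then give $r_n\lesssim\epsilon^2$.

**Corollary 1.** Let $0<s\le\beta$, and let Assumption 1 hold with $\epsilon_b=\epsilon_c=\epsilon$ and $r_n\lesssim\epsilon^2$. Suppose that $\|p\|_{\mathcal H^s}\le R$ for a fixed $R$ and that $\mathcal E_b$ has margin exponent $s/\beta$. With $2^m\asymp n^{1/(2\beta+d)}$ and $a_n=v_n\log^3n$, the bound $\hat L$ has asymptotic coverage at least $1-\gamma$ and shortfall
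$$O_p\big(n^{-1/2}+v_n\log^3n\big).$$

This rate cannot be improved by more than logarithms, even in Example 1. Let $\mathcal M(\beta,s)$ be that example with $\|t\|_{\mathcal H^\beta}\le1/4$ and $\|w\|_{\mathcal H^s}\le1$. For $s=0$, let $w$ be unrestricted. Here $b$ is constant, so $\mathcal E_b$ has every margin exponent.

**Theorem 5.** Let $\beta>0$ and $s\ge0$. There is $\kappa_0>0$ such that the following hold.

(a) Every procedure $\tilde L$ with $\liminf_n\inf_{\mathcal M(\beta,s)}P(\tilde L\le\theta)\ge1-\gamma$ satisfies
$$
\liminf_n\sup_{\mathcal M(\beta,s)}P\Big(\theta_L-\tilde L\ge\kappa_0\max\{n^{-1/2},\,v_n/\log^2n\}\Big)\ge\tfrac12 .
$$

(b) Consider instead $\theta=P(Y(1)>Y(0))$ in a balanced randomized experiment with binary outcomes and uniform $X$. Suppose each entry of $p$ has $\mathcal H^\beta$ norm at most one. The statement in (a) holds over this class with threshold $\kappa_0n^{-\beta/(2\beta+d)}/\log^2n$.

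The models $\mathcal M(\beta,s)$ contain exactly the same observed distributions for every $s$. Even so, the optimal exponent changes with $s$.

At $s=0$ the rate is $n^{-\beta/(2\beta+d)}$ up to logarithms, attained by subtracting $\epsilon\log n$ from a plug-in estimate. At $s=\beta$ this rate is squared, until it reaches $n^{-1/2}$. Since $v_n$ is the regression rate raised to the power $1+s/\beta$, latent smoothness plays the role of a margin exponent $s/\beta$ for the objective. Finally, $v_n=o(n^{-1/2})$ exactly when $s>d/2$, a threshold that does not involve $\beta$.

Part (b) shows that the two margins behave differently. Smoothness of $p$ replaces the margin that protects validity. It cannot replace the margin on the constraints, which limits conservativeness.

## 5 Discussion

Assumptions in partial identification are usually judged by how much they narrow the identified set. By that standard, membership of the latent law in a Hölder space is worthless. Yet a bound on its norm, even one that diverges with the sample size, changes the polynomial rate at which valid confidence bounds can approach that set. The gain depends on covering $\theta$. Covering $\theta_L$ is the case $s=0$ of Theorem 5(a), where no such gain is possible.

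Several limitations remain. Our upper and lower rates differ by logarithms when $s\le d/2$. The procedure uses sample splitting, and needs a lower bound on $s$ and upper bounds on the nuisance errors. Its correction is a convex program over functions, which links all covariate values, and we have not studied its numerical implementation. Finally, our proof of Theorem 2(a) for $1<s\le2$, on which the upper bound in (c) relies, uses the absence of a boundary in $\mathcal X$. The inference results apply unchanged on $[0,1]^d$.

## A Additional results and proofs

### A.1 Auxiliary lemmas

**Lemma A.1.** Let $0<s\le2$, and let $\{f_i\}$ and $\{g_j\}$ be non-empty finite families in $\mathcal H^s$ with $f_i\le g_j$ for all $i,j$. There is $h\in\mathcal H^s$ with $\max_if_i\le h\le\min_jg_j$. Its norm is at most a constant, depending on $s$, $d$ and the family sizes, times the largest norm in the families.

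*Proof.* It suffices to treat two functions on each side. Repeatedly replacing two $f$'s by an interpolant handles any number of $f$'s and two $g$'s. Repeatedly replacing two $g$'s then handles the general case. Rescale so that all norms are at most one.

Put $u=g_1-f_1$, $v=g_2-f_1$ and $w=g_1+g_2-f_1-f_2$, so that $0\le u,v\le w$. Let $H=uv/w$, with $H=0$ where $w=0$, and let $h=f_1+H$. Where $w>0$,
$$
h-f_i=\frac{(g_1-f_i)(g_2-f_i)}w\ge0,\qquad g_j-h=\frac{(g_j-f_1)(g_j-f_2)}w\ge0 .
$$
Where $w=0$, all five functions agree.

On the convex cone $\{0\le u,v\le w\}$, the map $F(u,v,w)=uv/w$ has $|\nabla F|\le C$ and $|\nabla^2F|\le C/w$. It is therefore Lipschitz, which settles $s\le1$.

Let $1<s\le2$. A non-negative $f$ with $[f]_s\le C$ satisfies $0\le f(x)-r|\nabla f(x)|+Cr^s$ for all $r>0$. Optimizing over $r$ gives Glaeser's inequality $|\nabla f|\le Cf^{1-1/s}$. Thus $V=(u,v,w)$ and $H$ satisfy
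$$|\nabla V|+|\nabla H|\le Cw^{1-1/s}.$$
This includes the zeros of $w$, where $0\le H\le w$ makes $H$ differentiable with zero gradient.

Take $x,y$ with $w(x)\ge w(y)$, put $r=|x-y|$, and fix a small $\kappa\in(0,1)$. If $r^s\ge\kappa w(x)$, both gradients of $H$ are $O(r^{s-1})$. Otherwise
$$|V(x)-V(y)|\le Cw(x)^{1-1/s}r\le w(x)/2,$$
and the chain rule gives
$$
|\nabla H(x)-\nabla H(y)|\le Cr^{s-1}+Cw(x)^{1-2/s}r\le Cr^{s-1}.
$$
The last step uses $w(x)\ge r^s$ and $s\le2$. ∎

For the next lemma, suppose $\mathcal Q$ is not simple at a vertex $v$. Let $\mathcal I$ index the columns $A_k\ne v$, and put $y_k=A_k-v$. The cone $\mathcal T$ generated by these vectors is pointed and not simplicial. Fix a linear functional $\ell$ with $\ell(y_k)\ge1$ for all $k\in\mathcal I$.

**Lemma A.2.** There is a polynomial $\Phi:\mathbb R\to\mathcal T$ of degree at most two with the following property. For each $s>2$ there is $\nu>0$ such that no $F:[-1/\nu,1/\nu]\to\mathbb R_+^{\mathcal I}$ satisfies both
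$$\Big\|\sum_kF_ky_k-\Phi\Big\|_\infty\le\nu\qquad\text{and}\qquad[F]_s\le\nu.$$

*Proof.* Theorem A of Aubrun et al. (2021) concerns two closed, pointed, generating convex cones in finite-dimensional spaces. If neither is simplicial, some tensor is non-negative under every product of functionals from their dual cones, yet is not a sum of products of elements of the cones.

Apply this to $\mathcal T$, within its span, and to the cone of non-negative polynomials of degree at most two. The latter is isomorphic to the $2\times2$ positive semidefinite cone and is not simplicial. The tensor is a vector-valued quadratic $\Phi$. Evaluation at a point belongs to the dual of the polynomial cone, so $\Phi$ takes values in $\mathcal T$. Moreover, $\Phi$ is not of the form $\sum_kF_ky_k$ with non-negative quadratics $F_k$.

Suppose that maps $F^{(i)}$ satisfy both inequalities with $\nu=1/i$. Applying $\ell$ gives $0\le F_k^{(i)}\le\ell(\Phi)+C/i$. At $u$, the map $F^{(i)}$ differs by $O(|u|^s/i)$ from its Taylor polynomial at zero of degree $\lceil s\rceil-1$.

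These polynomials are bounded on $[-1,1]$, so a subsequence converges. The limit $F$ satisfies $\sum_kF_ky_k=\Phi$ and $0\le F_k\le\ell(\Phi)$ on all of $\mathbb R$. Each $F_k$ therefore has degree at most two, which is a contradiction. ∎

**Lemma A.3.** At every $x$ and for every $q\in\Delta$,
$$
\langle c,Wb\rangle+\langle Nc,q\rangle\ge\theta_L(x)-C|Aq-b|\,\big(|\hat c-c|+\mathbf 1\{Wb\not\ge0\}\big).
$$

*Proof.* Let $\lambda$ maximize $\langle\lambda,b\rangle$ subject to $A'\lambda\le c$. Then $\langle c,q\rangle\ge\theta_L(x)+\langle\lambda,Aq-b\rangle$. The left side of the claim equals $\langle c,q\rangle-\langle W'c,Aq-b\rangle$, so it is at least
$$\theta_L(x)+\langle\lambda-W'c,Aq-b\rangle.$$
A basic optimal $\lambda$ has $|\lambda-W'c|\le C$. This handles the case $Wb\not\ge0$.

If $Wb\ge0$, the basis $\hat B$ is primal and dual feasible for $(b,\hat c)$. So $W'\hat c$ is dual optimal for that pair. We now use Theorem 10.5 of Schrijver (1986). If two linear programs with finite values differ only in their right-hand sides, every optimum of one lies within a constant times that difference of an optimum of the other. The constant depends only on the constraint matrix. We can therefore choose $\lambda$ with $|\lambda-W'\hat c|\le C|\hat c-c|$, and the claim follows. ∎

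For the next lemma, define
$$\xi=N\big(\hat\varphi^{(c)}-\mathbb E[\hat\varphi^{(c)}\mid X]\big),\qquad \mu(q)=\mathbb P_n\sum_{k\notin\hat B(X)}q_k(X).$$

**Lemma A.4.** There are random variables $Z_j\ge0$ with $\mathbb EZ_j^2\lesssim2^{jd}/n$ such that, for every $q\in\mathcal F$ and every finite $j\le m$,
$$
|\mathbb P_n\langle\xi,T_mq\rangle|\lesssim Z_j\sqrt{\mu(q)}+R\sum_{l=j}^m2^{-ls}Z_l .
$$

*Proof.* Condition on the covariates. Evaluate the vector-valued piecewise polynomials of resolution $j$ at $X_1,\dots,X_n$, and set the entries indexed by $\hat B(X_i)$ to zero. This gives a space of dimension $O(2^{jd})$. Zeroing these entries does not change inner products with $\xi$.

Let $Z_j$ be the norm of the projection of $\xi$ onto this space under the inner product $\mathbb P_n\langle\cdot,\cdot\rangle$. The $\xi_i$ are independent, centered and bounded. Each coefficient in an orthonormal basis therefore has second moment $O(1/n)$, so $\mathbb EZ_j^2\lesssim2^{jd}/n$.

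Taylor's theorem gives $\|q-T_lq\|_\infty\lesssim R2^{-ls}$. After zeroing, $T_jq$ has empirical norm at most $\sqrt{\mu(q)}+CR2^{-js}$. The difference $T_lq-T_{l-1}q$ has resolution $l$ and norm $O(R2^{-ls})$. Apply Cauchy–Schwarz to each term of
$$T_mq=T_jq+\sum_{l=j+1}^m(T_lq-T_{l-1}q).\qquad∎$$

For the lower bounds, let $1/h=\lceil n^{1/(2\beta+d)}\rceil$ and $k=\lceil\log n\rceil$. Fix a non-zero smooth function $0\le\psi\le1$ with compact support in $(0,1)^d$. Let $\psi_j$ be its rescaled copies on the $h^{-d}$ cubes of side $h$.

**Lemma A.5.** There are probability measures $\mu_0$ on $[-1,0]$ and $\mu_1$ on $[-1,1]$, with $\mu_1\{k^{-2}\}\ge1/4$, that have the following property. Fix $0<\kappa\le1/2$, draw the $u_j$ independently from $\mu_i$, and put
$$t=\kappa h^\beta\sum_ju_j\psi_j.$$
Then draw $n$ pairs, each consisting of a uniform $X$ and a Bernoulli variable with mean $1/2+t(X)$. The total variation distance between the marginal laws of the sample for $i=0$ and $i=1$ tends to zero.

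*Proof.* By the extremal property of Chebyshev polynomials, every polynomial $f$ of degree at most $k$ satisfies
$$
|f(k^{-2})|\le\cosh\big(k\operatorname{arccosh}(1+2k^{-2})\big)\max_{[-1,0]}|f|\le\cosh(2)\max_{[-1,0]}|f| .
$$
By Hahn–Banach, evaluation at $k^{-2}$ on these polynomials is represented by a signed measure $\nu^+-\nu^-$ on $[-1,0]$ of total variation at most $\cosh2<4$. The measures $\nu^+$ and $\delta_{k^{-2}}+\nu^-$ thus have the same mass and the same first $k$ moments. Normalize them to obtain $\mu_0$ and $\mu_1$.

Given the covariates, both marginal laws are products over cubes. Consider a cube with $n_j$ observations, and code their Bernoulli variables as signs $\sigma_l$. The likelihood relative to fair signs is
$$\prod_l\big(1+2\kappa h^\beta u_j\psi_j(X_l)\sigma_l\big).$$
Expand this product. Terms of degree at most $k$ cancel between the two mixtures, and products of distinct sets of signs are orthonormal. The squared $L^2$ distance between the mixture likelihoods is therefore at most
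$$4\sum_{r>k}\binom{n_j}r h^{2\beta r}.$$

Since $\mathbb E\binom{n_j}r\le(nh^d)^r/r!$ and $nh^{2\beta+d}\le1$, its expectation is at most $8/(k+1)!$. Summing the distances over cubes bounds the total variation by $h^{-d}\sqrt{8/(k+1)!}$, which tends to zero. ∎

### A.2 Proofs of results in main text

**Proof of Theorem 1.** Let $p^0\in\mathcal H^s$ be a latent law. Let $p^*$ be a measurable optimal latent law, obtained by using the first optimal basis in a fixed ordering. Fix $\varepsilon\in(0,1)$ and put $u=(1-\varepsilon)(p^*-p^0)$, so that $Au=0$.

For each $x_0$, we have $p^0(x)+u(x_0)\ge0$ for all $x$ near $x_0$. Indeed, if $p_k^0(x_0)=0$, then $u_k(x_0)\ge0$. Otherwise $p_k^0(x_0)+u_k(x_0)>0$, and $p^0$ is continuous.

By Lusin's theorem, the restriction of $u$ to some compact set $E$ with $P(X\notin E)\le\varepsilon$ is continuous. Cover $E$ by finitely many balls $U_i$, centered at points $x_i\in E$, such that $p^0+u(x_i)\ge0$ on $U_i$ and $|u-u(x_i)|\le\varepsilon$ on $E\cap U_i$.

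Take smooth functions $\chi_i\ge0$ supported in $U_i$, whose sum is at most one and equals one on $E$. Then
$$q=p^0+\sum_i\chi_iu(x_i)$$
lies in $\mathcal H^s$ and is pointwise a convex combination of feasible vectors. On $E$ we have $|q-p^*|\le3\varepsilon$. Hence $\mathbb E\langle c,q\rangle\le\theta_L+C\varepsilon$. ∎

**Proof of Theorem 2.** *Part (a) for $s\le2$.* We prove that any $b\in\mathcal H^s$ with values in the cone $A\mathbb R_+^K$ equals $Aq$ for some $q\ge0$ with $\|q\|_{\mathcal H^s}\lesssim\|b\|_{\mathcal H^s}$.

Let $E_k$ be the projection of $\{(b,q):q\ge0,\ Aq=b\}$ onto $(b,q_1,\dots,q_k)$. It is a polyhedral cone. Over a point of $E_{k-1}$, the admissible values of $q_k$ form a non-empty bounded interval $[\max_if_i,\min_jg_j]$. Here the $f_i$ and $g_j$ are finitely many fixed linear functions of $(b,q_1,\dots,q_{k-1})$. Choose $q_1,\dots,q_K$ in turn by Lemma A.1.

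*Part (a) for simple $\mathcal Q$.* Let $b_0$ lie in the relative interior of a face $E$. Choose $p^0\in\Delta$ with $Ap^0=b_0$ that is positive on every column lying in $E$. Let $A_{k_0}$ be a vertex of $E$, with neighboring vertices $A_{k_1},A_{k_2},\dots$ in $\mathcal Q$.

By simplicity, each point of $\mathcal Q$ has a unique expression $b_0+\sum_it_i(A_{k_i}-A_{k_0})$, and $t_i\ge0$ whenever $A_{k_i}\notin E$. With $e_k$ denoting coordinate vectors, send this point to
$$p^0+\sum_it_i(e_{k_i}-e_{k_0}).$$
This affine map gives a feasible vector for all points of $\mathcal Q$ near $b_0$.

A finite smooth partition of unity joins these local maps into a smooth map $\Sigma$, defined near $\mathcal Q$, with $\Sigma(b)\in\Delta$ and $A\Sigma(b)=b$ on $\mathcal Q$. Take $q=\Sigma\circ b$.

*Part (b).* Use the notation of Lemma A.2. Let $\chi\ge0$ be smooth, supported in $(-1/4,1/4)$ and equal to one near zero. The functions
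$$\Psi_\varepsilon(y)=\chi(y)\,\varepsilon^2\Phi(y/\varepsilon),\qquad 0<\varepsilon\le1,$$
take values in $\mathcal T$. Because $\Phi$ is quadratic, each of their derivatives is bounded uniformly in $\varepsilon$. With $\varepsilon_j=2^{-j^3}$, set
$$
b(x)=v+\kappa\sum_{j\ge2}2^{-j^2}\Psi_{\varepsilon_j}(2^jx_1-1),\qquad x_1\in[0,1).
$$
The summands have disjoint supports, and the series converges with all its derivatives. For small $\kappa>0$, the map $b$ takes values in $\mathcal Q$, since $\mathcal Q$ agrees with $v+\mathcal T$ near $v$.

Suppose $q\in\mathcal H^s$ is a latent law, with $s>2$. For $k\in\mathcal I$, put
$$
F^{(j)}_k(u)=\frac{q_k(2^{-j}(1+\varepsilon_ju),0,\dots,0)}{\kappa2^{-j^2}\varepsilon_j^2}.
$$
Then $\sum_kF_k^{(j)}y_k=\Phi$ on intervals that exhaust $\mathbb R$, while $[F^{(j)}]_s\lesssim2^{j^2}\varepsilon_j^{s-2}\to0$. This contradicts Lemma A.2.

*Part (c), upper bound.* Apply the cone version of (a), with smoothness two, to $b-\delta A\mathbf 1$, and add $\delta\mathbf 1$ to the result. This gives a latent law $q^0\ge\delta$ with bounded $\mathcal H^2$ norm.

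Let $\mathcal K_r$ denote convolution with a smooth, even probability density of width $r$, and let $A^+$ be a right inverse of $A$. Put
$$q=\mathcal K_rq^0+A^+(b-\mathcal K_rb).$$
Then $Aq=b$. Since $\|b-\mathcal K_rb\|_\infty\lesssim r^2$, we have $q\ge0$ when $r$ is a small multiple of $\sqrt\delta$. Finally, $\|q\|_{\mathcal H^s}\lesssim r^{2-s}$.

*Part (c), lower bound.* For $x_1\in[-1/2,1/2)$, take
$$b=v+\kappa\Psi_\varepsilon(x_1)+\delta\sum_{k\in\mathcal I}y_k,\qquad \varepsilon=\Lambda\sqrt\delta .$$
For fixed $\Lambda$ and small $\delta$, this family is bounded in $\mathcal H^s$.

At each point write $\kappa\Psi_\varepsilon=\sum_kf_ky_k$ with $f_k\ge0$, so that $\sum_kf_k\le\kappa\ell(\Psi_\varepsilon)$. Assign mass $f_k+\delta$ to each $k\in\mathcal I$, and divide the rest equally among the columns equal to $v$. For small $\kappa$ and $\delta$, this is a feasible point with all entries at least $\delta$.

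For any latent law $q$, put $F_k(u)=q_k(\varepsilon u,0,\dots,0)/(\kappa\varepsilon^2)$. For small $\delta$, we have $|\sum_kF_ky_k-\Phi|\le C/(\kappa\Lambda^2)$ on $[-1/\nu,1/\nu]$. Fix $\Lambda$ so that this is at most $\nu$. Lemma A.2 then forces $[F]_s>\nu$, and hence $[q]_s\gtrsim\varepsilon^{2-s}\asymp\delta^{-(s-2)/2}$. ∎

**Proof of Proposition 1.** With penalty $\eta^{-1}\sum_kq_k(\log q_k-1)$, the first-order condition gives the solution $w_\eta(t)=(1+e^{-\eta t})^{-1}$. The entropic bound is $f(t)=1/2-tw_\eta(t)$. Its de-biased estimator averages
$$
f(\hat t)+f'(\hat t)(D-\tfrac12-\hat t)=\tfrac12+\hat t^{\,2}w_\eta'(\hat t)-\{w_\eta(\hat t)+\hat tw_\eta'(\hat t)\}(D-\tfrac12).
$$
The primal-dual estimator has the same form, with $w_\infty(t)=\mathbf 1\{t>0\}$ and $w'_\infty=0$.

These scores are bounded uniformly in $\eta$. Since $\hat t(X)$ is symmetric about zero, the term in braces has mean $1/2$. The score therefore has mean at least $1/2-n^{-2/5}/2=\theta+n^{-2/5}/2$. The Wald bound differs from this mean by $O_p(n^{-1/2})$. ∎

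**Proof of Theorem 3.** Condition on training samples that satisfy the inequalities in Assumption 1. The argument applies to every sequence of such samples, so its conclusions also hold unconditionally. Direct expansion gives
$$
\mathbb E[G\mid X]=\langle c,Wb\rangle+\langle\hat c-c,W(b-\hat b)\rangle+O(\rho(X)). \tag{3}
$$

*Part (a).* We have $p\in\mathcal F$. The variable $U=G+\langle S,p\rangle$ is bounded, and (1) and (3) give $|\mathbb EU-\theta|\lesssim\bar a_n$.

By Jensen's inequality, $\langle S,p\rangle^2\le\sum_kS_k^2p_k$. The sample standard deviation of $U$ therefore satisfies
$$\hat\sigma_U\le\hat\sigma+\Big(\mathbb P_n\sum_kS_k^2p_k\Big)^{1/2}.$$
Evaluating $\Gamma$ at $p$ in (2) now yields
$$
\hat L\le\mathbb P_nU-z\hat\sigma_U/\sqrt n+\mathbb P_nV-a_n,\qquad V=\langle N\hat\varphi^{(c)},T_mp-p\rangle .
$$
Here $|V|\lesssim\tau$ and $|\mathbb EV|\lesssim\tau(\epsilon_c+r_n)$, so $\mathbb P_nV=O_p(\bar a_n)$. It remains to show that
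$$
\limsup_nP\big(\mathbb P_nU-\mathbb EU>z\hat\sigma_U/\sqrt n+a_n/2\big)\le\gamma .
$$

Let $\sigma_U^2=\operatorname{Var}U$. Every subsequence has a further subsequence on which $n\sigma_U^2$ is either bounded or diverges.

In the first case, $\mathbb P_nU-\mathbb EU=O_p(1/n)=o_p(a_n)$, so the probability tends to zero. In the second case, boundedness of $U$ gives Lindeberg's condition. It also gives $\mathbb E(U-\mathbb EU)^4\lesssim\sigma_U^2$, so $\hat\sigma_U/\sigma_U\to1$ in probability. The studentized mean is then asymptotically standard normal, and the claim follows.

*Part (b).* We have $\mathbb E[\hat\varphi^{(c)}\mid X]=c-\hat c+O(\rho)$ and $\|T_mq-q\|_\infty\lesssim\tau\le1$. Also, $S$ is bounded and vanishes on $\hat B$. Hence, for all $q\in\mathcal F$,
$$
\Gamma(q)\ge\mathbb P_n\langle Nc,q\rangle-|\mathbb P_n\langle\xi,T_mq\rangle|-C\sqrt{\mu(q)/n}-C\,\mathbb P_n(\rho+\tau|\hat c-c|). \tag{4}
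$$
The last term is $O_p(\bar a_n)$. By (3),
$$\hat L^{\rm W}=\mathbb P_n\langle c,Wb\rangle+O_p(n^{-1/2}+\bar a_n).$$

Every $q\in\mathcal F$ has $\|Aq-b\|_\infty\le2\epsilon_b$. Lemma A.3 and Markov's inequality therefore give, uniformly in $q$,
$$
\mathbb P_n[\langle c,Wb\rangle+\langle Nc,q\rangle]\ge\theta_L-O_p(n^{-1/2}+\epsilon_b\epsilon_c+\epsilon_b\pi_n).
$$
The same bound holds for $q=W\hat b$, for which $\langle Nc,q\rangle=0$. This covers the case in which the minimum in (2) is zero.

Lemma A.4 with $j=0$ and $\mu(q)\le1$ bounds the remaining term of (4) and proves the stated rate. Finally, $W\hat b\ge0$, so $Wb\not\ge0$ implies $\mathcal E_b\le C\epsilon_b$. This gives the bound on $\pi_n$. ∎

**Proof of Theorem 4.** It suffices to show that $\inf_{\mathcal F}\Gamma\ge-o_p(n^{-1/2})$.

Let $B^*(x)$ be the optimal basis and $\bar c(x)$ its reduced costs. Uniqueness and non-degeneracy imply $\bar c_k>0$ for $k\notin B^*$. For such a $k$, the coordinates of $A_k$ in the basis $B^*$ sum to one, so one of them is at least $1/J$. Exchange the corresponding column for $A_k$. The departing column then has negative reduced cost, and all reduced costs are at least $-C\bar c_k$. Thus
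$$\mathcal E_\lambda\le C\min_{k\notin B^*}\bar c_k.$$

Call $x$ *exceptional* if any of the following holds:

1. $\hat B(x)$ is dual infeasible.
2. $\hat B(x)$ is dual feasible with value below $\theta_L(x)$.
3. $\min_{k\notin B^*}\bar c_k\le n^{-1/4}$.

These imply, respectively, $\mathcal E_\lambda\le C\|\hat c-c\|_\infty$, $\mathcal E_p\le C\|\hat b-b\|_\infty$ and $\mathcal E_\lambda\le Cn^{-1/4}$. By the margin conditions, the fraction $f_n$ of exceptional observations is $O_p(n^{-\zeta_0})$ for some $\zeta_0>0$.

At any other $x$, complementary slackness shows that $Nc$ vanishes on $B^*$. Hence $Nc=\bar c$ and $\hat B=B^*$.

At exceptional points, $\langle Nc,q\rangle\ge0$ except in the first case. That case has probability $O(\|\hat c-c\|_\infty^\alpha)$, and there $\langle Nc,q\rangle\ge-C\|\hat c-c\|_\infty$ because $N\hat c\ge0$.

Let $\mu'(q)$ be the contribution of non-exceptional observations to $\mu(q)$. We have shown that, uniformly in $q$,
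$$\mu(q)\le\mu'(q)+f_n,\qquad \mathbb P_n\langle Nc,q\rangle\ge n^{-1/4}\mu'(q)-o_p(n^{-1/2}).$$

Choose $0<\zeta<\min\{\zeta_0,1/4\}$ and apply Lemma A.4 with $2^{jd}\asymp n^\zeta$. The sum in that lemma, including its factor $R$, is $o_p(n^{-1/2})$ because $s>d/2$ and $R=n^{o(1)}$. By (4), there is $H_n=O_p(n^{(\zeta-1)/2})$, not depending on $q$, such that
$$
\begin{aligned}
\Gamma(q)&\ge n^{-1/4}\mu'(q)-H_n\sqrt{\mu'(q)+f_n}-o_p(n^{-1/2})\\
&\ge-\tfrac14n^{1/4}H_n^2-H_n\sqrt{f_n}-o_p(n^{-1/2}).
\end{aligned}
$$
Every term in the last line is $o_p(n^{-1/2})$. ∎

**Proof of Corollary 1.** We have $\tau\asymp n^{-s/(2\beta+d)}$. Since $s\le\beta$, both $\bar a_n$ and $\epsilon_b\pi_n\lesssim\epsilon^{1+s/\beta}$ are $O(v_n\log^2n)$. In particular, Assumption 2 holds for large $n$.

The last term in Theorem 3(b) is $O(n^{-1/2})$ if $s>d/2$. It is $O(v_n\log n)$ if $s=d/2$ and $O(v_n)$ if $s<d/2$. ∎

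**Proof of Theorem 5.** *Part (a).* Draw $t$ from either prior in Lemma A.5, and set
$$w=\kappa h^s\sum_j\mathbf 1\{u_j>0\}\psi_j.$$
For a small fixed $\kappa$, every resulting pair $(t,w)$ lies in $\mathcal M(\beta,s)$. The law of $Y$ given $(X,D)$ does not depend on $(t,w)$. The two marginal laws of the data are therefore at total variation distance $o(1)$.

Under prior 0 we have $t\le0$, so $\theta_L=1/2$. Under prior 1, with probability tending to one, at least one eighth of the $u_j$ equal $k^{-2}$. On that event,
$$
\theta\le\tfrac12-\delta_n,\qquad\delta_n=\frac{\kappa^2h^{\beta+s}}{8k^2}\int\psi^2\asymp\frac{v_n}{\log^2n}.
$$

Uniform coverage gives $P(\tilde L\le1/2-\delta_n)\ge1-\gamma-o(1)$ under prior 1, and hence under prior 0. Some distribution in the support of prior 0 therefore has shortfall at least $\delta_n$ with at least that probability.

For the parametric term, take $w\equiv1$ and compare $t\equiv0$ with $t\equiv\kappa/\sqrt n$. In both cases $\theta=\theta_L$, and the two values differ by $\kappa/\sqrt n$. By Pinsker's inequality, the samples are at total variation distance $O(\kappa)$. Choose $\kappa$ so that this is below $1/2-\gamma$, and repeat the argument.

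*Part (b).* Use the same priors, with $P(Y(0)=1\mid x)=1/2$ and $P(Y(1)=1\mid x)=1/2+t(x)$. The experimental data can be simulated from the pairs in Lemma A.5, so their marginal laws are again at distance $o(1)$.

Under prior 0, use the coupling with $Y(1)\le Y(0)$, which gives $\theta=0$. Under prior 1, use the independent coupling. Both are affine in $t$ and belong to the class for small $\kappa$.

Coverage under prior 0 gives $P(\tilde L\le0)\ge1-\gamma-o(1)$ under both priors. Under prior 1, with probability tending to one,
$$\theta_L=\mathbb E\max\{t(X),0\}\ge\frac{\kappa h^\beta}{8k^2}\int\psi .$$
This proves the claim. ∎
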